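# A short proof of the limit theorem for the monogenic tensor of lighthouse fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biermé, Carré, Lacaux and Launay showed that the empirical monogenic tensor of a lighthouse field, computed with a non-zero radial Schwartz filter of integral zero, is strongly consistent and asymptotically normal. We give a short, self-contained proof, valid jointly over finitely many scales. The symmetry of the filter forces the covariance matrices of the observations to be bounded in operator norm, and both limit theorems follow from this bound by counting eigenvalues. We then recover the limit theorems for the estimator of the Hurst index. For the coherence index, we prove consistency in all cases and asymptotic normality in the anisotropic case. For band-limited filters, we also correct its asymptotic variance and show that its limit in the isotropic case is a Rayleigh law.

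**Keywords:** Gaussian field, monogenic signal, Riesz transform, quadratic form, Hurst index, coherence index.

**Mathematics Subject Classification:** 62M40, 60G15, 60F05, 62F12.

## 1. Introduction

Rough textures with a preferred direction are often described by the anisotropic fractional Brownian fields of Bonami and Estrade [7]. The basic examples are the elementary fields of [6], called lighthouse fields in [5]. Their spectral density is a power law, governed by a Hurst index $H$, restricted to a double cone of half-angle $\delta$. The monogenic signal of Felsberg and Sommer [8] joins an image to its two Riesz transforms, and is well suited to measuring this kind of directionality [15, 17].

Biermé, Carré, Lacaux and Launay [5] estimate $H$ and $\delta$ from the empirical covariance matrix of the filtered monogenic signal on an $N\times N$ grid. Their main result [5, Theorem 5.2] says that this matrix is unbiased, strongly consistent and asymptotically normal. To prove it, they check that the sampled field has a square integrable spectral density, following [4], and compute a Hermite rank. They then invoke Arcones' central limit theorem for nonlinear functionals of Gaussian vectors [1] and a strong law from [11]. The estimator of $H$ involves two scales and requires in addition the Peccati–Tudor theorem [16].

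The theory of quadratic forms offers other routes. Square integrable spectra are treated by Hannan [12] for time series, and by Avram [2] and Ginovian for scalar Gaussian sequences and fields (see [14, Theorem 1]). Such results rest on approximating either the process or the traces of products of Toeplitz matrices, as surveyed in [9]. Closest to our argument is the classical practice of diagonalizing a Gaussian quadratic form and controlling its largest eigenvalue. It goes back at least to Grenander and Szegő [10], as does the bound on a Toeplitz matrix by the supremum of its symbol. For quadratic variations, see Istas and Lang [13] and Viitasaari [19, Section 2.3], where a sum of squares is handled through the Lindeberg or the fourth moment theorem. We claim neither device as new.

Our observation is that the hypotheses of [5] place the problem in the easiest case of this method. A radial filter is even, so if its integral vanishes, its Fourier transform vanishes to second order at the origin. This removes the spectral singularity for every $H\in(0,1)$. After centering and normalization, each linear function of the empirical tensor is then a sum of $O(N^2)$ independent centered chi-square variables with weights $O(1/N)$. One Taylor expansion gives the central limit theorem, and the convergence of $\sum N^{-2}$ gives the strong law. The weights may have either sign, so all entries and finitely many scales are treated at once. There is no Hermite expansion, Wick formula, truncation, trace approximation or decay estimate for covariances, and no result of [5] is used.

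Section 2 presents the model and the covariance bound. The main theorem and its application to the Hurst index are in Section 3, and Section 4 deals with the coherence index. Appendix A contains the proofs; that of the main theorem consists of A.1 and A.2.

## 2. Lighthouse fields and their monogenic signal

We write $M^*$ for the conjugate transpose of $M$, $\|M\|$ for its operator norm and $|M|$ for the Euclidean norm of its entries. We set $\mathbb T^2=[-\pi,\pi)^2$ and $\widehat w(\xi)=\int e^{-ix\cdot\xi}w(x)\,dx$.

### 2.1. The model

**Definition 2.1.** Let $H\in(0,1)$, $\delta\in(0,\pi/2]$ and $C_\delta=\{\xi\in\mathbb R^2:|\xi_1|\ge|\xi|\cos\delta\}$. The *lighthouse field* $X$ is the centered Gaussian field with stationary increments and spectral density
$$f(\xi)=\mathbf 1_{C_\delta}(\xi)\,|\xi|^{-2H-2}.$$
As a generalized field, it is the centered Gaussian family $\langle X,w\rangle$, indexed by the real $w\in L^2(\mathbb R^2)$ with $\int|\widehat w|^2f<\infty$, whose covariance is
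$$\mathbb E\big(\langle X,w_1\rangle\langle X,w_2\rangle\big)=\int_{\mathbb R^2}\widehat{w}_1\,\overline{\widehat{w}_2}\,f\,d\xi. \tag{1}$$

The Riesz transforms are given by $\widehat{\mathcal R_kw}(\xi)=-i\xi_k|\xi|^{-1}\widehat w(\xi)$ for $k=1,2$. The *monogenic signal* of $X$ is the column vector
$$\mathcal MX(w)=\big(\langle X,w\rangle,\,-\langle X,\mathcal R_1w\rangle,\,-\langle X,\mathcal R_2w\rangle\big).$$

**Standing assumptions.** In all that follows, $X$ is a lighthouse field with arbitrary parameters $(H,\delta)\in(0,1)\times(0,\pi/2]$, and $u$ is a non-zero real radial Schwartz function with $\int u=0$.

For $j\in\mathbb Z$ we put $u_j(x)=2^{-j}u(2^{-j}x)$, and we write $\tau_xw=w(\cdot-x)$. We call $u_j$ *band-limited* if $\widehat u_j$ is supported in $\mathbb T^2$. This is assumed only where stated.

### 2.2. A uniform covariance bound

Fix a finite non-empty set of scales $S\subset\mathbb Z$ and let $d=3\,\mathrm{Card}(S)$. We stack the signals into one vector
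$$Y(x)=\big(\mathcal MX(\tau_xu_j)\big)_{j\in S}\in\mathbb R^d,\qquad x\in\mathbb Z^2,$$
and introduce the column vectors
$$m(\xi)=\Big(1,\ i\frac{\xi_1}{|\xi|},\ i\frac{\xi_2}{|\xi|}\Big),\qquad h(\xi)=\Big(\widehat u_j(\xi)\sqrt{f(\xi)}\,m(\xi)\Big)_{j\in S}\in\mathbb C^d .$$
By (1), $Y$ is a stationary centered Gaussian field with $\mathbb E\big(Y(x)Y(y)^*\big)=r(x-y)$, where
$$r(z)=\int_{\mathbb R^2}e^{-iz\cdot\xi}\,h(\xi)h(\xi)^*\,d\xi=r(-z)^*. \tag{2}$$
For a finite set $\Lambda\subset\mathbb Z^2$, let $R_\Lambda=(r(x-y))_{x,y\in\Lambda}$ be the covariance matrix of $(Y(x))_{x\in\Lambda}$.

**Lemma 2.2.** *There is a constant $K<\infty$ such that $\|R_\Lambda\|\le K$ for all finite $\Lambda\subset\mathbb Z^2$. Consequently, $\sum_{z\in\mathbb Z^2}|r(z)|^2\le dK^2$.*

*Proof.* Given in A.1. □

## 3. Inference from the monogenic tensor

### 3.1. The limit theorem

Let $\mathcal G_N=\{0,\dots,N-1\}^2$ and
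$$T=r(0),\qquad T_N=\frac1{N^2}\sum_{x\in\mathcal G_N}Y(x)Y(x)^*.$$
The $3\times3$ diagonal block of $T$ at scale $j$ is the *monogenic tensor* $\mathcal T_{\mathcal MX}(u_j)$. The corresponding block of $T_N$ is its empirical version $\mathcal TM_j^{\rm emp}$.

**Theorem 3.1.** *Under the standing assumptions, the following hold for every finite non-empty set of scales $S$.*

(i) *$\mathbb E(T_N)=T$, and $T_N\to T$ almost surely.*

(ii) *$N(T_N-T)$ converges in law to a centered Gaussian symmetric matrix $G$. For every real symmetric $d\times d$ matrix $A$, the variance of $\operatorname{Tr}(AG)$ is*
$$v(A)=2\sum_{z\in\mathbb Z^2}\operatorname{Tr}\big(A\,r(z)\,A\,r(z)^*\big). \tag{3}$$
*Every diagonal entry of $G$ has positive variance.*

(iii) *If $u_j$ is band-limited for all $j\in S$, then*
$$v(A)=8\pi^2\int_{\mathbb R^2}\big(h(\xi)^*A\,h(\xi)\big)^2\,d\xi. \tag{4}$$

*Proof.* Given in A.2. □

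**Remark 3.2.** For $S=\{j\}$, parts (i) and (ii) give Theorem 5.2 of [5]. The non-zero matrix $\Gamma_{\mathcal TM}(u_j)$ of that theorem is the covariance matrix of $(G_{11},G_{22},G_{33},G_{12},G_{13},G_{23})$. When $H\ge1/2$, the statement in [5] also asks that the first moments of $u$ vanish. This is automatic for radial $u$, so no distinction of cases is needed.

### 3.2. The Hurst index

Let
$$c_j=\int_{\mathbb R^2}|\widehat u_j|^2f\,d\xi,\qquad \chi=\frac{\sin2\delta}{2\delta}\in[0,1).$$
The following identities of [5] relate the tensor to the parameters.

**Proposition 3.3.** *For all $j\in\mathbb Z$, we have $c_{j+1}=2^{2H+2}c_j>0$ and*
$$\mathcal T_{\mathcal MX}(u_j)=c_j\operatorname{diag}\Big(1,\frac{1+\chi}2,\frac{1-\chi}2\Big).$$

*Proof.* Given in A.3. □

The estimators proposed in [5] are
$$V_j^{\rm emp}=\operatorname{Tr}\big(\mathcal TM_j^{\rm emp}\big),\qquad H_j^{\rm emp}=\frac1{2\log2}\log\frac{V_{j+1}^{\rm emp}}{V_j^{\rm emp}}-1 .$$
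Take $S=\{j,j+1\}$, write $r_{k,l}(z)$ with $k,l\in S$ for the $3\times3$ blocks of $r(z)$, and set
$$\sigma_k^2=2\sum_{z\in\mathbb Z^2}|r_{k,k}(z)|^2>0,\qquad \rho_j=2\sum_{z\in\mathbb Z^2}|r_{j,j+1}(z)|^2\ge0 .$$
The next statement contains Corollary 5.3 and Theorem 5.4 of [5].

**Theorem 3.4.** *Under the standing assumptions, let $j\in\mathbb Z$. Then $V_j^{\rm emp}$ is an unbiased and strongly consistent estimator of $\mathbb E|\mathcal MX(u_j)|^2=2c_j$, and $H_j^{\rm emp}\to H$ almost surely. Moreover,*
$$N\begin{pmatrix}V_j^{\rm emp}-2c_j\\ V_{j+1}^{\rm emp}-2c_{j+1}\end{pmatrix}\xrightarrow{d}\mathcal N\left(0,\begin{pmatrix}\sigma_j^2&\rho_j\\ \rho_j&\sigma_{j+1}^2\end{pmatrix}\right),\qquad N(H_j^{\rm emp}-H)\xrightarrow{d}\mathcal N(0,\gamma_j^2),$$
*where*
$$\gamma_j^2=\frac{2^{4H+4}\sigma_j^2-2^{2H+3}\rho_j+\sigma_{j+1}^2}{(4c_{j+1}\log2)^2}.$$
*If $u_j$ is band-limited, then*
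$$\sigma_j^2=32\pi^2\int_{\mathbb R^2}|\widehat u_j|^4f^2\,d\xi,\qquad \gamma_j^2=\frac{2\pi^2}{(c_{j+1}\log2)^2}\int_{\mathbb R^2}\big(|\widehat u_{j+1}|^2-2^{2H+2}|\widehat u_j|^2\big)^2f^2\,d\xi .$$

*Proof.* Given in A.4. □

## 4. Inference from the Riesz structure tensor

Here $S=\{j\}$, so that $G$ is a $3\times3$ matrix. The *Riesz structure tensor* is the lower right $2\times2$ block of $\mathcal T_{\mathcal MX}(u_j)$. Its eigenvalues are $\lambda_j^\pm=c_j(1\pm\chi)/2$, so its *coherence index* $(\lambda_j^+-\lambda_j^-)/(\lambda_j^++\lambda_j^-)$ equals $\chi$. Let $\lambda_j^{+\rm emp}\ge\lambda_j^{-\rm emp}$ be the eigenvalues of the same block of $\mathcal TM_j^{\rm emp}$, and put
$$\chi_j^{\rm emp}=\frac{\lambda_j^{+\rm emp}-\lambda_j^{-\rm emp}}{\lambda_j^{+\rm emp}+\lambda_j^{-\rm emp}},\qquad L_j=\int_{\mathbb R^2}|\widehat u_j|^4f^2\,d\xi .$$

**Theorem 4.1.** *Under the standing assumptions, let $j\in\mathbb Z$.*

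(i) *Almost surely, $\lambda_j^{\pm\rm emp}\to\lambda_j^\pm$ and $\chi_j^{\rm emp}\to\chi$.*

(ii) *If $\delta<\pi/2$, then*
$$N\big(\lambda_j^{+\rm emp}-\lambda_j^+,\ \lambda_j^{-\rm emp}-\lambda_j^-\big)\xrightarrow{d}(G_{22},G_{33}),\qquad N(\chi_j^{\rm emp}-\chi)\xrightarrow{d}\mathcal N(0,\sigma_\chi^2),$$
*where $\sigma_\chi^2=c_j^{-2}\,v\big(\operatorname{diag}(0,1-\chi,-1-\chi)\big)$. If moreover $u_j$ is band-limited, then*
$$\sigma_\chi^2=\frac{4\pi^2L_j}{c_j^2}\Big(1+\frac{\sin4\delta}{4\delta}-2\chi^2\Big). \tag{5}$$

(iii) *If $\delta=\pi/2$, then*
$$N\chi_j^{\rm emp}\xrightarrow{d}c_j^{-1}\sqrt{(G_{22}-G_{33})^2+4G_{23}^2}.$$
*If moreover $u_j$ is band-limited, this limit has the law of $2\pi c_j^{-1}\sqrt{L_j}\sqrt{Z_1^2+Z_2^2}$, with $Z_1,Z_2$ independent standard normal variables.*

*Proof.* Given in A.5. □

**Remark 4.2.** This statement departs from Proposition 6.4 and Theorem 6.5 of [5] in two ways.

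First, asymptotic normality is asserted there for $\delta=\pi/2$ as well. Part (iii) shows that this value must be excluded. The two eigenvalues then coincide and are not differentiable functions of the matrix. A similar limit under isotropy appears for level-set statistics in [3, Theorem 10].

Second, the variance in [5] has $+\frac32\chi^2$ where (5) has $-2\chi^2$. The bracket in (5) is twice the variance of $\cos2\alpha$ for $\alpha$ uniform on $[-\delta,\delta]$, so it tends to $0$ with $\delta$.

Neither point affects Theorems 5.2 and 5.4 of [5].

## 5. Conclusion

For radial Schwartz filters of integral zero, the limit theory of the monogenic tensor reduces to the inequality $\|R_\Lambda\|\le K$. It gives the strong law, the convergence of the series defining the asymptotic variance, and the negligibility of the non-Gaussian terms. Since it holds for several scales at once, the results on the Hurst and coherence estimators follow by calculus.

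## Appendix A. Proofs

We use two textbook facts about convergence in law in a Euclidean space [18, Chapters 2 and 3]. Theorem 3.1 needs only the first.

- *Lévy's theorem.* If the characteristic functions of $U_N$ converge pointwise to that of $U$, then $U_N\xrightarrow{d}U$.
- *The delta method.* If $N(U_N-\theta)\xrightarrow{d}U$ and $F$ is differentiable at $\theta$, then $N(F(U_N)-F(\theta))\xrightarrow{d}DF(\theta)U$.

### A.1. Proof of Lemma 2.2

Since $u_j$ is even and has integral zero,
$$|\widehat u_j(\xi)|=\Big|\int_{\mathbb R^2}\big(\cos(x\cdot\xi)-1\big)u_j(x)\,dx\Big|\le C\min(1,|\xi|^2).$$
As $|m|^2=2$ and $H<1$, it follows that $|h(\xi)|^2\le C'(1+|\xi|)^{-2-2H}$. In particular $Y$ is well defined. As $H>0$,
$$K:=4\pi^2\sup_{\xi\in\mathbb T^2\setminus\{0\}}\ \sum_{k\in\mathbb Z^2}|h(\xi+2\pi k)|^2<\infty .$$
Given $a=(a_x)_{x\in\Lambda}$ with $a_x\in\mathbb R^d$, let $P(\xi)=\sum_xe^{ix\cdot\xi}a_x$. By (2), the periodicity of $P$ and the orthogonality of the exponentials,
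$$a^*R_\Lambda a=\int_{\mathbb R^2}|P^*h|^2\le\int_{\mathbb R^2}|P|^2|h|^2\le\frac K{4\pi^2}\int_{\mathbb T^2}|P|^2=K|a|^2 .$$
Since $R_\Lambda$ is symmetric and non-negative, $\|R_\Lambda\|\le K$.

If $0\in\Lambda$, the blocks $(r(x))_{x\in\Lambda}$ form $d$ columns of $R_\Lambda$, each of Euclidean length at most $K$. Hence $\sum_{x\in\Lambda}|r(x)|^2\le dK^2$, and we let $\Lambda$ increase to $\mathbb Z^2$. □

### A.2. Proof of Theorem 3.1

Stationarity gives $\mathbb E(T_N)=T$. Fix a real symmetric matrix $A$ and set $Q_N=N^2\operatorname{Tr}\big(A(T_N-T)\big)$. Let $R=R_{\mathcal G_N}$, and let $\mathbf A$ be the block diagonal matrix with $N^2$ blocks equal to $A$.

The vector $(Y(x))_{x\in\mathcal G_N}$ has the law of $R^{1/2}Z$, with $Z$ standard Gaussian in dimension $dN^2$. Thus $\sum_xY(x)^*AY(x)$ has the law of $Z^*R^{1/2}\mathbf AR^{1/2}Z$. Let $\mu_k$ be the eigenvalues of the symmetric matrix $R^{1/2}\mathbf AR^{1/2}$. The rotation invariance of $Z$ and Lemma 2.2 give
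$$Q_N\overset d=\sum_{k=1}^{dN^2}\mu_k(Z_k^2-1),\qquad|\mu_k|\le M:=K\|A\| . \tag{6}$$

(i) By (6), $\mathbb E(Q_N^2)=2\sum_k\mu_k^2\le2dM^2N^2$. Therefore $\mathbb E\sum_N(Q_N/N^2)^2<\infty$, and $Q_N/N^2\to0$ almost surely. It remains to let $A$ run through a basis of the symmetric matrices.

(ii) For real $s$ we have $\mathbb E\,e^{is(Z_1^2-1)}=e^{\psi(s)}$, where $\psi(s)=-is-\frac12\log(1-2is)$ with the principal logarithm. Here $\psi(0)=\psi'(0)=0$, $\psi''(0)=-2$ and $|\psi'''|\le8$, so $|\psi(s)+s^2|\le\frac43|s|^3$. By (6),
$$\mathbb E\,e^{iQ_N/N}=\exp\Big(-\frac1{N^2}\sum_k\mu_k^2+\varepsilon_N\Big),\qquad|\varepsilon_N|\le\frac43\,dN^2\Big(\frac MN\Big)^3\longrightarrow0 .$$
Next,
$$\sum_k\mu_k^2=\operatorname{Tr}(\mathbf AR\mathbf AR)=\sum_{x,y\in\mathcal G_N}\operatorname{Tr}\big(A\,r(x-y)\,A\,r(y-x)\big).$$
Grouping the terms according to $z=x-y$, we get
$$\frac1{N^2}\sum_k\mu_k^2=\sum_{z\in\mathbb Z^2}\Big(1-\frac{|z_1|}N\Big)_+\Big(1-\frac{|z_2|}N\Big)_+\operatorname{Tr}\big(A\,r(z)\,A\,r(z)^*\big)\longrightarrow\frac{v(A)}2 .$$
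Indeed, the terms are dominated by $\|A\|^2|r(z)|^2$, which is summable by Lemma 2.2. In particular the quadratic form $v$ is non-negative. We have shown that, for every symmetric $A$,
$$\mathbb E\exp\big(i\operatorname{Tr}(A\,N(T_N-T))\big)\longrightarrow e^{-v(A)/2},$$
and Lévy's theorem gives the convergence to $G$.

Taking $A=e_pe_p^*$ in (3) yields $\operatorname{Var}(G_{pp})\ge2T_{pp}^2$, where $T_{pp}=\int|h_p|^2$. This integral is positive. Indeed, each $\widehat u_j$ is continuous, radial and not identically zero, so it is non-zero on some annulus. That annulus meets $C_\delta$ in a set of positive measure, and the coordinates of $m$ are non-zero almost everywhere.

(iii) If the bounded function $h$ is supported in $\mathbb T^2$, Parseval's identity applied to (2) turns (3) into
$$v(A)=8\pi^2\int\operatorname{Tr}(Ahh^*Ahh^*)=8\pi^2\int(h^*Ah)^2 .\qquad\square$$

### A.3. Proof of Proposition 3.3

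The positivity of $c_j$ was shown in A.2. Since $\widehat u_{j+1}(\xi)=2\widehat u_j(2\xi)$ and $f(\xi/2)=2^{2H+2}f(\xi)$, a change of variables gives $c_{j+1}=2^{2H+2}c_j$.

Let $\alpha$ be the polar angle of $\xi$. Because $\widehat u_j$ is radial, polar coordinates give, for $n=1,2$ and any continuous $\pi$-periodic function $\phi$,
$$\int_{\mathbb R^2}\phi(\alpha)\big(|\widehat u_j|^2f\big)^n\,d\xi=\Big(\frac1{2\delta}\int_{-\delta}^\delta\phi(\alpha)\,d\alpha\Big)\int_{\mathbb R^2}\big(|\widehat u_j|^2f\big)^n\,d\xi. \tag{7}$$
Now $\mathcal T_{\mathcal MX}(u_j)=\int mm^*|\widehat u_j|^2f$, with $m=(1,i\cos\alpha,i\sin\alpha)$. Each off-diagonal integrand is odd in $\xi_1$ or in $\xi_2$, so its integral vanishes. The diagonal entries follow from (7), since $\cos2\alpha$ has mean $\chi$ on $[-\delta,\delta]$. □

### A.4. Proof of Theorem 3.4

Apply Theorem 3.1 with $S=\{j,j+1\}$. Unbiasedness and the almost sure limits follow from part (i) and Proposition 3.3.

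For $A=\operatorname{diag}(aI_3,bI_3)$ we have $\operatorname{Tr}(AT_N)=aV_j^{\rm emp}+bV_{j+1}^{\rm emp}$. Since $r_{j+1,j}(z)=r_{j,j+1}(-z)^*$, formula (3) reads
$$v(A)=a^2\sigma_j^2+2ab\rho_j+b^2\sigma_{j+1}^2 .$$
This is the joint limit law.

The gradient of $(s,t)\mapsto\log(t/s)/(2\log2)$ at $(2c_j,2c_{j+1})$ is
$$(a,b)=\frac{(-2^{2H+2},\,1)}{4c_{j+1}\log2}.$$
By the delta method, $N(H_j^{\rm emp}-H)$ is asymptotically centered normal, with variance $v(A)=\gamma_j^2$ for this choice of $(a,b)$.

If $u_j$ is band-limited, so is $u_{j+1}$. Both integral formulas then follow from (4), because $h^*Ah=2\big(a|\widehat u_j|^2+b|\widehat u_{j+1}|^2\big)f$. □

### A.5. Proof of Theorem 4.1

For a real symmetric $3\times3$ matrix $B$, the eigenvalues of the lower right block are
$$\tfrac12\Big(B_{22}+B_{33}\pm\sqrt{(B_{22}-B_{33})^2+4B_{23}^2}\Big). \tag{8}$$

(i) These are continuous functions of $B$, and their sum at $B=T$ is $c_j>0$. The claim follows from Theorem 3.1(i).

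(ii) If $\delta<\pi/2$, then $T_{22}-T_{33}=c_j\chi>0$ and $T_{23}=0$. The functions (8) are therefore differentiable at $T$, with differentials $B\mapsto B_{22}$ and $B\mapsto B_{33}$. The gradient of $(s,t)\mapsto(s-t)/(s+t)$ at $(\lambda_j^+,\lambda_j^-)$ is $c_j^{-1}(1-\chi,-1-\chi)$. The delta method gives both limits.

For $A=\operatorname{diag}(0,1-\chi,-1-\chi)$ we have $h^*Ah=(\cos2\alpha-\chi)|\widehat u_j|^2f$. Formula (5) follows from (4), (7) and
$$\frac1{2\delta}\int_{-\delta}^\delta(\cos2\alpha-\chi)^2\,d\alpha=\frac12+\frac{\sin4\delta}{8\delta}-\chi^2 .$$

(iii) If $\delta=\pi/2$, then $T_{22}=T_{33}$ and $T_{23}=0$. With $B=N(T_N-T)$, formula (8) applied to $T_N$ gives
$$N\big(\lambda_j^{+\rm emp}-\lambda_j^{-\rm emp}\big)=\sqrt{(B_{22}-B_{33})^2+4B_{23}^2}.$$
Since $B\xrightarrow{d}G$ and $\lambda_j^{+\rm emp}+\lambda_j^{-\rm emp}\to c_j$ almost surely, the stated limit follows.

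Finally, let $u_j$ be band-limited. For real $a,b$, let $A$ be the symmetric matrix with $A_{22}=-A_{33}=a$, $A_{23}=A_{32}=b$ and all other entries zero. Then $h^*Ah=(a\cos2\alpha+b\sin2\alpha)|\widehat u_j|^2f$, so (4) and (7) give
$$\operatorname{Var}\big(a(G_{22}-G_{33})+2bG_{23}\big)=4\pi^2L_j(a^2+b^2).$$
Thus $G_{22}-G_{33}$ and $2G_{23}$ are independent centered normal variables, each of variance $4\pi^2L_j>0$. □
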